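# A short convergence proof for the proximal Khobotov method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Porta and Loris for the proximal Khobotov method. The basic estimate is read off from one line of inequalities between the values of an auxiliary function, with no cross term to collect or bound. Convergence then follows from compactness and the lower semi-continuity of the objective function, and no upper bound on the steplengths is needed. The same estimate proves convergence under summable errors, without the Lipschitz assumption on the gradient, and convergence of the alternating extragradient method, under a weaker steplength condition.

*Keywords:* proximal algorithms, extragradient method, steplength selection, non-smooth optimization

## 1. Introduction

This note concerns the composite problem

$$\min_{x\in\mathbb R^N}\ \mathcal F(x)\equiv f(x)+g(x), \tag{1}$$

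in which $f:\mathbb R^N\to\mathbb R$ is convex and differentiable, and $g:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semi-continuous.

Porta and Loris [1] extended to (1) the extragradient method of Korpelevich [2], with the steplength rule of Khobotov [3]. Their main result [1, Theorem 1] estimates the distance from the iterates to a minimizer and shows that the iterates converge. The proof adds three proximal inequalities, uses the monotonicity of $\nabla f$ and completes a square. It identifies the limit through a fixed-point equation, which requires the joint continuity of $(\alpha,x)\mapsto\operatorname{prox}_{\alpha g}(x)$ and a convergent subsequence of steplengths.

The shortest earlier route to the estimate that we know is Nemirovski's mirror-prox argument [4]. A compact version is [5, Proposition 1], and composite versions are in [6] and [7, proof of Theorem 2]. One writes two variational inequalities, transforms each by the three-point identity, adds them, regroups the scalar products and removes a cross term by Young's inequality. A second route goes through the hybrid proximal extragradient method and enlargements of monotone operators [8, 9]. An analysis specific to (1), for Lipschitz gradients, is given in [10].

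We replace these computations by one observation. Let $\Phi$ be the function minimized in the second proximal step. Then both proximal points minimize a function of the form $\Phi-\|\cdot-c\|^2$, for two different centres $c$, and comparing the two minimum values gives the estimate. The estimate retains the value of $\mathcal F$, so it also identifies the limit.

The resulting inequality (Lemma 2) is the known mirror-prox inequality, and our contribution is its derivation. One of the two centres is Tseng's forward-backward-forward point [11]. Describing a quadratic minorant by its centre and its minimum value is familiar from Nesterov's estimate sequences [12]. The final Fejér argument is classical [13], as is its combination with function values in forward-backward methods (see for example [14]).

Sections 2 and 3.1 contain the complete proof of the main theorem. The appendices, on which that proof does not depend, derive stronger forms of the other two Khobotov-type theorems of [1] from the same lemma. The Armijo-type algorithm of [1] is a different method and is not discussed here.

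## 2. Mathematical tools

### 2.1. Proximal operators

For a proper, convex, lower semi-continuous function $h$ and a point $u\in\mathbb R^N$, the function $h+\frac12\|\cdot-u\|^2$ has a unique minimizer [15], denoted by $\operatorname{prox}_h(u)$. It lies in $\operatorname{dom}h=\{w:h(w)<+\infty\}$. The only property we need is the textbook optimality condition, whose proof we include.

**Lemma 1** (Optimality condition). *Let $h$ be as above and let $\varphi:\mathbb R^N\to\mathbb R$ be differentiable. A minimizer $m$ of $h+\varphi$ also minimizes $h+\langle\nabla\varphi(m),\cdot\rangle$. In particular, $m=\operatorname{prox}_h(u)$ minimizes $h-\langle u-m,\cdot\rangle$.*

*Proof.* For $w\in\operatorname{dom}h$ and $0<s\le1$, the minimality of $m$ and the convexity of $h$ give

$$0\le s\,[h(w)-h(m)]+\varphi(m+s(w-m))-\varphi(m).$$

Divide by $s$ and let $s\to0$. □

### 2.2. Two proximal steps from the same point

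**Lemma 2.** *Let $\alpha>0$, $x,a,b\in\mathbb R^N$, $y=\operatorname{prox}_{\alpha g}(x-\alpha a)$ and $z=\operatorname{prox}_{\alpha g}(x-\alpha b)$. For every $p\in\operatorname{dom}g$,*

$$\|z-p\|^2+\|x-y\|^2+2\alpha\big[g(y)-g(p)+\langle b,y-p\rangle\big]\le\|x-p\|^2+\alpha^2\|a-b\|^2. \tag{2}$$

*Proof.* Put $\Phi(w)=\|w-x\|^2+2\alpha[g(w)+\langle b,w\rangle]$ and $t=y+\alpha(a-b)$. For any $c\in\mathbb R^N$,

$$\Phi(w)-\|w-c\|^2=2\big[\alpha g(w)-\langle x-\alpha b-c,\,w\rangle\big]+\text{a term independent of }w.$$

By Lemma 1, this function is minimized at $z$ when $c=z$. It is minimized at $y$ when $c=t$, because $x-\alpha b-t=x-\alpha a-y$. Hence

$$\Phi(p)-\|p-z\|^2\ \ge\ \Phi(z)\ \ge\ \Phi(z)-\|z-t\|^2\ \ge\ \Phi(y)-\|y-t\|^2 .$$

The inequality between the two ends is (2). □

## 3. Khobotov-type algorithms

### 3.1. The proximal Khobotov method

Starting from any $x_0\in\mathbb R^N$, the method of [1] computes

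$$\begin{cases}\bar x_n=\operatorname{prox}_{\alpha_ng}(x_n-\alpha_n\nabla f(x_n)),\\ x_{n+1}=\operatorname{prox}_{\alpha_ng}(x_n-\alpha_n\nabla f(\bar x_n)).\end{cases} \tag{3}$$

For fixed $\alpha_{\min}>0$ and $0<\rho<1$, the steplength conditions are

$$\alpha_n\ge\alpha_{\min},\qquad \alpha_n\|\nabla f(x_n)-\nabla f(\bar x_n)\|\le\rho\,\|x_n-\bar x_n\|. \tag{4}$$

The next statement is [1, Theorem 1], with denominators cleared and without the additional hypothesis $\alpha_n\le\alpha_{\max}$.

**Theorem 1.** *Suppose that (1) has a minimizer $\hat x$. For arbitrary positive steplengths, the iterates (3) satisfy*

$$\|x_{n+1}-\hat x\|^2\le\|x_n-\hat x\|^2-\|x_n-\bar x_n\|^2+\alpha_n^2\|\nabla f(x_n)-\nabla f(\bar x_n)\|^2. \tag{5}$$

*If (4) holds, then $\{x_n\}$ converges to a minimizer of (1).*

*Proof.* Apply Lemma 2 with $x=x_n$, $a=\nabla f(x_n)$, $b=\nabla f(\bar x_n)$ and $p=\hat x$. As $f$ is convex, the bracket in (2) is at least $\mathcal F(\bar x_n)-\mathcal F(\hat x)\ge0$. This proves (5) and, under (4),

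$$(1-\rho^2)\|x_n-\bar x_n\|^2+2\alpha_{\min}\big[\mathcal F(\bar x_n)-\mathcal F(\hat x)\big]\le\|x_n-\hat x\|^2-\|x_{n+1}-\hat x\|^2. \tag{6}$$

So the distance from $x_n$ to each minimizer is non-increasing, and the right-hand side of (6) tends to zero. Therefore $x_n-\bar x_n\to0$ and $\mathcal F(\bar x_n)\to\min\mathcal F$.

The bounded sequence $\{x_n\}$ has a limit point $x^\dagger$. It is also a limit point of $\{\bar x_n\}$, hence a minimizer by lower semi-continuity. Thus $\|x_n-x^\dagger\|$ is non-increasing and has a subsequence tending to zero, so $x_n\to x^\dagger$. □

Lemma 2 puts no restriction on $a$ and $b$, so it also applies when the gradient is evaluated at an inexactly computed point.

**Theorem 2.** *Suppose that (1) has a minimizer, and let*

$$\begin{cases}\bar x_n=\operatorname{prox}_{\alpha_ng}(x_n-\alpha_n\nabla f(x_n))+e_n,\\ x_{n+1}=\operatorname{prox}_{\alpha_ng}(x_n-\alpha_n\nabla f(\bar x_n))+e_n',\end{cases} \tag{7}$$

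*where $\sum_n(\|e_n\|+\|e_n'\|)<\infty$. If (4) holds and $\alpha_n\le\alpha_{\max}<\infty$, then $\{x_n\}$ converges to a minimizer of (1).*

The proof is in Appendix A. This is [1, Theorem 2] without the Lipschitz continuity of $\nabla f$, which is also assumed in the analyses of perturbed extragradient methods in [9, 16]. We avoid it by shifting the comparison point by the error $e_n$, so that only a first-order Taylor remainder at the minimizer has to be controlled. For a line-search forward-backward method with a different error model, convergence without a Lipschitz gradient was shown in [17].

### 3.2. The alternating extragradient method

Consider now the saddle-point problem

$$\min_x\max_y\ \mathcal L(x,y)\equiv g_1(x)+F(x,y)-g_2(y) \tag{8}$$

on a product of Euclidean spaces. Here $g_1,g_2$ are proper, convex and lower semi-continuous, and $F$ is continuously differentiable, convex in $x$ and concave in $y$. The proximal version [1] of the method of Bonettini and Ruggiero [18] is

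$$\begin{cases}\bar y_n=\operatorname{prox}_{\alpha_ng_2}(y_n+\alpha_n\nabla_yF(x_n,y_n)),\\ x_{n+1}=\operatorname{prox}_{\alpha_ng_1}(x_n-\alpha_n\nabla_xF(x_n,\bar y_n)),\\ y_{n+1}=\operatorname{prox}_{\alpha_ng_2}(y_n+\alpha_n\nabla_yF(x_{n+1},y_n)).\end{cases} \tag{9}$$

With the convention $0/0=0$, set

$$\begin{aligned}
A_n&=\frac{\|\nabla_xF(x_{n+1},\bar y_n)-\nabla_xF(x_n,\bar y_n)\|}{\|x_{n+1}-x_n\|},\\
B_n&=\frac{\|\nabla_yF(x_{n+1},y_n)-\nabla_yF(x_n,y_n)\|}{\|x_{n+1}-x_n\|},\\
C_n&=\frac{\|\nabla_yF(x_{n+1},\bar y_n)-\nabla_yF(x_{n+1},y_n)\|}{\|\bar y_n-y_n\|}.
\end{aligned}$$

**Theorem 3.** *Suppose that (8) has a saddle point and that, for some $\epsilon>0$ and all $n$,*

$$\alpha_n\ge\alpha_{\min}>0,\qquad 1-2\alpha_nA_n-\alpha_n^2B_n^2\ge\epsilon,\qquad 1-2\alpha_nC_n\ge\epsilon. \tag{10}$$

*Then the sequence $\{(x_n,y_n)\}$ generated by (9) converges to a saddle point.*

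This contains [1, Theorem 3], which has $2\alpha_n^2B_n^2$ in place of $\alpha_n^2B_n^2$ and also bounds $\alpha_n$ from above. The proof is in Appendix B.

## 4. Conclusions

The two steps of the proximal Khobotov method minimize one function minus a squared distance, for two choices of centre. This gives the basic estimate directly. The convergence proof then needs no fixed-point characterization of minimizers, no continuity property of the proximal operator and no upper bound on the steplengths. The inexact and alternating methods follow from the same estimate, under weaker hypotheses than in [1].

## Appendix A. Proof of Theorem 2

*Proof.* Let $p$ be any minimizer, and let $y_n=\bar x_n-e_n$ and $z_n=x_{n+1}-e_n'$ be the exact proximal points in (7). Define

$$r_n=f(p+e_n)-f(p)-\langle\nabla f(p),e_n\rangle,\qquad G_n=f(\bar x_n)+g(y_n)-\mathcal F(p)-\langle\nabla f(p),e_n\rangle.$$

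Convexity gives $r_n\ge0$, and differentiability at $p$ gives $r_n\le\|e_n\|$ for large $n$. Hence $\sum_nr_n<\infty$. By the convexity of $f$ and Lemma 1,

$$G_n\ge g(y_n)-g(p)+\langle\nabla f(p),y_n-p\rangle\ge0.$$

Apply Lemma 2 with $x=x_n$, $a=\nabla f(x_n)$ and $b=\nabla f(\bar x_n)$. Since $y_n-p=\bar x_n-(p+e_n)$, the convexity of $f$ shows that the bracket in (2) is at least

$$g(y_n)-g(p)+f(\bar x_n)-f(p+e_n)=G_n-r_n.$$

With $\eta_n=\|e_n\|$, condition (4) and the convexity of the square give

$$\alpha_n^2\|a-b\|^2\le\big(\rho\|x_n-y_n\|+\eta_n\big)^2\le\rho\|x_n-y_n\|^2+\frac{\eta_n^2}{1-\rho}. \tag{A.1}$$

Therefore

$$\|z_n-p\|^2+(1-\rho)\|x_n-y_n\|^2+2\alpha_{\min}G_n\le\|x_n-p\|^2+\delta_n, \tag{A.2}$$

where $\delta_n=2\alpha_{\max}r_n+\eta_n^2/(1-\rho)$ is non-negative and summable.

The function $V(w)=(1+\|w-p\|^2)^{1/2}$ is $1$-Lipschitz and at least $1$. So (A.2) yields

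$$V(x_{n+1})\le V(z_n)+\|e_n'\|\le V(x_n)+\delta_n+\|e_n'\|.$$

Thus $V(x_n)+\sum_{k\ge n}(\delta_k+\|e_k'\|)$ is non-increasing, and $\|x_n-p\|$ converges. As $e_n'\to0$, the sequence $\|z_n-p\|$ has the same limit. Now (A.2) gives $x_n-y_n\to0$ and $G_n\to0$, and the latter means that $f(\bar x_n)+g(y_n)\to\min\mathcal F$.

Choose a subsequence along which $x_n$ tends to a point $x^\dagger$. Along it, $y_n$ and $\bar x_n$ also tend to $x^\dagger$, so $x^\dagger$ is a minimizer by lower semi-continuity. Taking $p=x^\dagger$ above, we see that $\|x_n-x^\dagger\|$ converges, and its limit must be zero. □

*Remark 1.* We impose (4) on the computed points, as in the statement of [1, Theorem 2]. The proof in [1] uses it instead at the points $x_n-e_{n-1}'$ and $\bar x_n-e_n$. Under the hypothesis made there, that $\nabla f$ is $L$-Lipschitz, our proof covers this reading too. Indeed, (A.1) then holds for $n\ge1$ with the summable sequence $\eta_n=(1+\alpha_{\max}L)(\|e_n\|+\|e_{n-1}'\|)$.

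## Appendix B. Proof of Theorem 3

*Proof.* For a differentiable convex function $\varphi$, add the inequalities $\langle\nabla\varphi(u),u-w\rangle\ge\varphi(u)-\varphi(w)$ and $\langle\nabla\varphi(v),v-u\rangle\ge\varphi(v)-\varphi(u)$. With the Cauchy–Schwarz inequality, this gives

$$\langle\nabla\varphi(u),v-w\rangle\ge\varphi(v)-\varphi(w)-\|\nabla\varphi(v)-\nabla\varphi(u)\|\,\|v-u\|. \tag{B.1}$$

Let $p\in\operatorname{dom}g_1$ and $q\in\operatorname{dom}g_2$. Lemma 2 for $g_1$, with $a=b=\nabla_xF(x_n,\bar y_n)$, and (B.1) for $\varphi=F(\cdot,\bar y_n)$ give

$$\|x_{n+1}-p\|^2+(1-2\alpha_nA_n)\|x_{n+1}-x_n\|^2+2\alpha_n\big[\mathcal L(x_{n+1},\bar y_n)-\mathcal L(p,\bar y_n)\big]\le\|x_n-p\|^2.$$

Lemma 2 for $g_2$, with $a=-\nabla_yF(x_n,y_n)$ and $b=-\nabla_yF(x_{n+1},y_n)$, and (B.1) for $\varphi=-F(x_{n+1},\cdot)$ give

$$\begin{aligned}\|y_{n+1}-q\|^2+(1-2\alpha_nC_n)\|\bar y_n-y_n\|^2&+2\alpha_n\big[\mathcal L(x_{n+1},q)-\mathcal L(x_{n+1},\bar y_n)\big]\\&\le\|y_n-q\|^2+\alpha_n^2B_n^2\|x_{n+1}-x_n\|^2.\end{aligned}$$

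Write $D_n(p,q)=\|x_n-p\|^2+\|y_n-q\|^2$ and $s_n=\|x_{n+1}-x_n\|^2+\|\bar y_n-y_n\|^2$. Adding the two inequalities and using (10), we obtain

$$\epsilon s_n+2\alpha_n\big[\mathcal L(x_{n+1},q)-\mathcal L(p,\bar y_n)\big]\le D_n(p,q)-D_{n+1}(p,q). \tag{B.2}$$

If $(p,q)$ is a saddle point, the bracket is non-negative. Hence $D_n(p,q)$ is non-increasing, the iterates are bounded and $s_n\to0$. If instead $(p,q)=(x_{n+1},\bar y_n)$, the bracket vanishes and (B.2) gives $\|y_{n+1}-\bar y_n\|^2\le s_n$.

Choose a subsequence along which $(x_n,y_n)\to(x^\dagger,y^\dagger)$. Along it, $(x_{n+1},\bar y_n)$ and $(x_{n+1},y_{n+1})$ have the same limit. So, for each fixed $(p,q)$, the right-hand side of (B.2) tends to zero along this subsequence. Since $\alpha_n\ge\alpha_{\min}$, lower semi-continuity yields

$$\mathcal L(x^\dagger,q)-\mathcal L(p,y^\dagger)\le0\qquad\text{for all }p\in\operatorname{dom}g_1,\ q\in\operatorname{dom}g_2.$$

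In particular $g_1(x^\dagger)$ and $g_2(y^\dagger)$ are finite. Taking $p=x^\dagger$ and $q=y^\dagger$ in turn shows that $(x^\dagger,y^\dagger)$ is a saddle point. Thus $D_n(x^\dagger,y^\dagger)$ is non-increasing and has a subsequence tending to zero, which proves convergence. □
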